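# Forward Selection with Look-Ahead for Arbitrarily Dependent Discrete Factors: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A response with $\ell$ values and a fixed law is predicted from $p$ discrete factors whose joint distribution is arbitrary and unknown. The exhaustive MDR-EFE method compares all sets of $r$ factors. Forward selection of depth $t$ adds up to $t$ factors at a time and stops when no such block carries further information on the response. We find its worst-case loss when the $r$ relevant factors have entropy at most $L$, as $r\to\infty$ with $t/\sqrt r\to\infty$ and $t\le r-\ell$. For a response with values $\pm1$ the loss is $2\min\{1,L/(rg(t/r))\}+o(1)$, where $g(\tau)=h((1-\sqrt{1-\tau^2})/2)$ and $h$ is the binary entropy function. If the relevant factors concentrate on $e^{rh(q)}$ configurations, $0<q<1/2$, the critical ratio $t/r$ is $2\sqrt{q(1-q)}$. Above it the loss tends to zero in every model, and below it the loss can be the largest possible. An empirical procedure attains the upper bounds within any fixed accuracy, using $C^r\log p$ observations, $C^rp^t$ contingency tables and at most $C^r$ factors. Here $C$ depends on the accuracy, the confidence level, the alphabet size and the law of the response. The proofs rest on a sharp entropy inequality for signed measures with vanishing marginals. The lower bounds concern forward selection, not arbitrary algorithms.

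**Keywords:** feature selection; relevant factors; MDR-EFE method; forward selection; dependent factors; pure epistasis; entropy; bounded indistinguishability

**MSC:** 62H30; 62G20; 68Q32; 94A17

## 1. Introduction

Multifactor dimensionality reduction (MDR) was proposed in [1] to find combinations of genetic markers that affect a disease. Its MDR-EFE version, developed for a non-binary response in [2], estimates the prediction error of every set of $r$ factors out of $p$ and chooses the best set. This takes about $p^r$ comparisons, so sequential procedures are often used instead.

Bulinski [3] proved that, under a regularity condition, empirical forward selection by the MDR-EFE method asymptotically returns the set that forward selection would return if the distribution were known. In Section 5 of [3] he left open how close the results of the sequential and the exhaustive procedures are. Without restrictions they can be far apart [4]. The main obstacle is pure epistasis, in which several factors jointly affect the response while their small subcollections do not [5,6]. The usual remedy is to look ahead, that is, to add blocks of up to $t$ factors at a cost of about $p^t$ comparisons per step. The question is then how much accuracy a given depth $t$ guarantees.

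Most of the related theory restricts the dependence between factors. Algorithms faster than exhaustive search are known for uniformly distributed bits [7,8], for randomly perturbed product measures [9] and for randomly perturbed Markov random fields of small degree [10]. For product measures, the complexity of statistical query algorithms is described in [11,12] through the orders of the interactions present in the model. Genetic markers, however, can be strongly dependent, and the model of [3] allows any joint law. We keep this generality.

Let $X=(X_1,\dots,X_p)$, where $X_k$ takes values in a finite set $M_k$, $k\in T:=\{1,\dots,p\}$. For $U\subset T$ write $X_U=(X_k)_{k\in U}$. The response $Y$ takes values in a finite set $\mathbb Y\subset\mathbb Z$, and $\pi_y:=\mathsf P(Y=y)>0$ for $y\in\mathbb Y$. A set $S\subset T$ is *relevant* if $Y$ and $X$ are conditionally independent given $X_S$. As in [3], a predictor $f$ with values in $\mathbb Y$ is assessed by the functional
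$$
\mathsf{Err}(f):=\mathsf E|Y-f(X)|\psi(Y),\qquad \psi(y):=1/\pi_y. \tag{1}
$$
Logarithms are natural, $H$ denotes Shannon entropy and $\sharp$ denotes cardinality. Put $h(q):=-q\log q-(1-q)\log(1-q)$ and
$$
\kappa(\tau):=\frac{1-\sqrt{1-\tau^2}}2,\qquad g(\tau):=h(\kappa(\tau)),\qquad 0\le\tau\le1. \tag{2}
$$
The function $g$ increases from $0$ to $\log 2$.

Our goal is to determine the worst-case loss of forward selection of depth $t$ relative to a relevant set $S$ of size $r$. For a fixed law of $Y$, as $r\to\infty$ with $t/\sqrt r\to\infty$ and $t\le r-\sharp\mathbb Y$, Theorem 2 expresses this loss through the single ratio $H(X_S)/(rg(t/r))$, up to $o(1)$. It gives a second formula in terms of the frequencies of minor values.

When $X_S$ concentrates on $e^{h_0r}$ configurations, with $0<h_0<\log2$, there is a sharp threshold at $t/r=g^{-1}(h_0)$. For half a bit per factor the threshold is about $0.626$, and for a tenth of a bit it is about $0.226$. Thus any such rate below one bit lowers the exponent of $p$, whatever the interaction and the dependence between factors. At one bit, the parity of $r$ independent symmetric bits requires depth $r$. Theorem 3 attains the upper bounds from a sample of size logarithmic in $p$, with a predictor that may use more than $r$ factors.

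The main tool, Theorem 1, concerns signed measures whose marginals of order $t$ vanish. A nonzero measure of this kind has at least $2^{t+1}$ atoms [13], but almost all of its mass can lie on far fewer. Such measures are dual to polynomial approximation [14]; see [15] for recent work on the symmetric case. For binary coordinates, this duality, the polynomial method [16] and Kothari's oracle identification algorithm [17] show that little mass lies on $m>r$ points once $t$ exceeds a large multiple of
$$
\sqrt{r\log_2 m\,/\,(1+\log_2(r/\log_2m))}.
$$
This is the closest earlier result known to us. For $m=e^{h_0r}$ it guarantees a depth below $r$ only when $h_0$ is sufficiently small, and it does not locate the threshold. We find the threshold on the whole range $0<h_0<\log2$, for arbitrary finite alphabets.

Several ideas are borrowed. Charging different costs for right and wrong guesses comes from quantum query algorithms [18,19], and a direct link between the adversary method for such algorithms and vanishing marginals appears in [20]. Estimating an analytic function through a zero of high order is classical, see [21]. The extremal example uses the test function of the linear programming bound for codes [22,23]. The empirical procedure is a variant of boosting by branching programs and of multicalibration [24–26].

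Section 2 introduces the functionals and the sets at which forward selection stops. Section 3 treats signed measures with vanishing marginals. Section 4 contains the results on forward selection, and Section 5 gives concluding remarks. The elementary Lemma 3 is proved in Appendix A.

## 2. Error Functionals and Saturated Sets

Put $\ell:=\sharp\mathbb Y\ge2$ and $\Delta:=\max\mathbb Y-\min\mathbb Y$. Let $\pi_*>0$ be a lower bound for all $\pi_y$. The symbol $\|\cdot\|$ denotes the sum of the absolute values of the entries. For $w\in\mathbb R_+^{\mathbb Y}$ define
$$
B(w):=\min_{y'\in\mathbb Y}\sum_{y\in\mathbb Y}|y-y'|w_y .
$$
This function is nonnegative, positively homogeneous and concave, hence superadditive. It satisfies $|B(w)-B(w')|\le\Delta\|w-w'\|$.

If $Z$ is a function of $X$, the least value of (1) over predictors based on $Z$ is
$$
\mathcal E(Z)=\sum_zB(w(z)),\qquad w_y(z):=\mathsf P(Z=z\mid Y=y). \tag{3}
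$$
In the notation of [3], $\mathcal E(X_U)=\mathsf{Err}(f^U)$. Superadditivity gives $\mathcal E(Z,Z')\le\mathcal E(Z)$. For a relevant set $S$ one has $\mathcal E(X_S)=\mathcal E(X)$.

The loss will be expressed through the function
$$
\Psi(\theta):=\max\Big\{B(w):\ w\in[0,1]^{\mathbb Y},\ \sum_y\pi_yw_y\le\theta\Big\},\qquad\theta\ge0. \tag{4}
$$
It is concave and nondecreasing, and $0\le\Psi(\theta)\le\Delta\theta/\pi_*$. Therefore it is Lipschitz, and
$$
\Psi(c\theta)\le c\,\Psi(\theta),\qquad c\ge1. \tag{5}
$$
For $\theta\ge1$ it equals the error of the best constant predictor. If $\mathbb Y=\{-1,1\}$, then $B(w)=2\min\{w_{-1},w_1\}$, and $\Psi(\theta)=2\min\{1,\theta\}$ for every law of $Y$.

The functional $\mathcal E$ may stay unchanged when informative factors are added, because the best prediction need not change. We therefore guide the steps by the quadratic (Gini) functional. With $e_y$ denoting the coordinate vectors of $\mathbb R^{\mathbb Y}$ and $|\cdot|_2$ the Euclidean norm, it is
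$$
Q(Z):=\mathsf E\,|e_Y-\mathsf E(e_Y\mid Z)|_2^2=1-\sum_z\frac{\sum_y\mathsf P(Z=z,Y=y)^2}{\mathsf P(Z=z)}, \tag{6}
$$
where cells of probability zero are omitted. By orthogonality,
$$
Q(Z)-Q(Z,Z')=\sum_y\mathsf E\big(\mathsf P(Y=y\mid Z,Z')-\mathsf P(Y=y\mid Z)\big)^2. \tag{7}
$$

We call $U\subset T$ *$t$-saturated* if $Y$ and $X_V$ are conditionally independent given $X_U$ for every $V\subset T$ with $\sharp V\le t$. By (7), these are exactly the sets at which oracle forward selection of depth $t$, guided by $Q$, stops. At such a set, no block of $t$ factors reduces the optimal risk for any loss function.

We also need the following property of the functions (2). If $x_r,x_r'\in(0,1]$, then
$$
x_r/x_r'\to1\quad\Longrightarrow\quad\kappa(x_r)/\kappa(x_r')\to1,\qquad g(x_r)/g(x_r')\to1. \tag{8}
$$
Indeed, $\kappa(x)/x^2=1/(2+2\sqrt{1-x^2})$ is continuous on $[0,1]$ and is at least $1/4$. Moreover, $h(q)\le h(q')\le(q'/q)h(q)$ for $0<q\le q'\le1/2$.

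## 3. Signed Measures with Vanishing Marginals

In this section $\mathbb M=M_1\times\dots\times M_r$ is any product of finite sets, and $0\le t<r$ is an integer. For $\nu:\mathbb M\to\mathbb R$ and $V\subset\{1,\dots,r\}$, let $\nu_V$ be the marginal of $\nu$ on the coordinates in $V$. In particular, $\nu_\varnothing=\sum_x\nu(x)$. Put
$$
R_t(\nu):=\sum_{\sharp V\le t}\|\nu_V\|.
$$

A *guessing scheme* assigns to every index $i$ and every history $(x_1,\dots,x_{i-1})$ a guess $j_i\in M_i$ and a stake $\gamma_i\in(0,1]$. The cost of the $i$th coordinate of $x\in\mathbb M$ and the total cost of $x$ are
$$
c_i(x):=\begin{cases}\gamma_i,&x_i=j_i,\\ 1/\gamma_i,&x_i\ne j_i,\end{cases}\qquad c(x):=\sum_{i=1}^rc_i(x).
$$

**Lemma 1.** *Fix a guessing scheme, and let $s>0$ be smaller than all its stakes. Then, for every $\nu:\mathbb M\to\mathbb R$,*
$$
\sum_x|\nu(x)|\prod_{i=1}^r\frac{1-sc_i(x)}{1+sc_i(x)}\le\Big(\frac{1-s}{1+s}\Big)^{t+1}\|\nu\|+2^{t+1}R_t(\nu). \tag{9}
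$$

**Proof.** We construct a matrix that depends analytically on a point $\zeta$ of the unit disc. It is diagonal at one point and has identical rows at another. Put
$$
\omega:=\frac{1-s}{1+s},\qquad\beta(\zeta):=\frac{\omega-\zeta}{1-\omega\zeta}.
$$
Then $\beta(0)=\omega$, $\beta(\omega)=0$, and $|\beta|=1$ on the unit circle.

*Step 1.* Consider one coordinate with guess $j$ and stake $\gamma$. Let
$$
\rho:=\frac{1-\gamma}{1+\gamma}\in[0,\omega),\qquad v:=\frac{\omega-\rho}{1-\rho\omega}=\frac{1-s/\gamma}{1+s/\gamma}\in(0,\omega],
$$
and define
$$
\varphi_0:=\frac{\beta+\rho}{1+\rho\beta},\qquad
\varphi_1(\zeta):=\frac v\omega\,\frac{(\omega-\zeta)(1-\omega\zeta)}{(1-v\zeta)^2},\qquad
\varphi_2(\zeta):=\frac{(1-v\omega)(1-v/\omega)\,\zeta}{(1-v\zeta)^2}.
$$
These functions are analytic in a neighborhood of the closed unit disc. On the circle, $|\varphi_0|=1$ and $|\omega-\zeta|=|1-\omega\zeta|$, so
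$$
|\varphi_1|+|\varphi_2|=\frac{(v/\omega)|1-\omega\zeta|^2+(1-v\omega)(1-v/\omega)}{|1-v\zeta|^2}=\frac{1-2v\operatorname{Re}\zeta+v^2}{|1-v\zeta|^2}=1.
$$
Substitution gives
$$
\varphi_0(0)=\frac{1-s\gamma}{1+s\gamma},\quad\varphi_1(0)=v,\quad\varphi_2(0)=0,\qquad
\varphi_0(\omega)=\varphi_2(\omega)=\rho,\quad\varphi_1(\omega)=0.
$$
Define a matrix $k$, indexed by the values of the coordinate, as follows. Set $k(j,j):=\varphi_0$. For $z\ne j$ set $k(z,z):=\varphi_1$ and $k(z,j):=\varphi_2$. All other entries are zero. Then:

1. on the unit circle, every row of $k$ has norm one;
2. at $\zeta=\omega$, all rows coincide;
3. at $\zeta=0$, the matrix is diagonal, and the entry of a value with cost $c$ is $(1-sc)/(1+sc)$.

*Step 2.* For $x\in\mathbb M$, let $k_i$ be the matrix built from the guess $j_i$ and the stake $\gamma_i$ that correspond to $(x_1,\dots,x_{i-1})$. Define an analytic function $F$ with values in $\mathbb C^{\mathbb M}$ by
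$$
F(\zeta)(x):=\sum_{z\in\mathbb M}\nu(z)\prod_{i=1}^rk_i(z_i,x_i).
$$
Summing successively over $x_r,\dots,x_1$ and using property 1, we obtain $\|F\|\le\|\nu\|$ on the circle. By property 3, $\|F(0)\|$ is the left-hand side of (9).

Write $k_i(z_i,x_i)=k_i(j_i,x_i)+\widetilde k_i(z_i,x_i)$. By property 2, $\widetilde k_i$ vanishes at $\omega$. On the circle its rows have norm at most two. Expanding the product gives $F=\sum_VF_V$, where
$$
F_V(\zeta)(x)=\sum_{z_V}\nu_V(z_V)\prod_{i\in V}\widetilde k_i(z_i,x_i)\prod_{i\notin V}k_i(j_i,x_i).
$$
The marginal $\nu_V$ appears because the guesses and stakes depend on $x$ and not on $z$. Successive summation shows that $\|F_V\|\le2^{\sharp V}\|\nu_V\|$ on the circle. Also, $F_V$ has a zero of order at least $\sharp V$ at $\omega$.

*Step 3.* Let $F_{\le}:=\sum_{\sharp V\le t}F_V$. The function $(F-F_{\le})/\beta^{t+1}$ is analytic on the closed disc, and its norm on the circle is at most $\|\nu\|+2^tR_t(\nu)$. The value of an analytic function at zero is its mean over the circle. Hence
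$$
\|F(0)-F_{\le}(0)\|\le\omega^{t+1}\big(\|\nu\|+2^tR_t(\nu)\big),\qquad\|F_{\le}(0)\|\le2^tR_t(\nu).
$$
Adding these bounds proves (9). □

For $0<\tau<1$, we call $A\subset\mathbb M$ *$\tau$-guessable* if some scheme with all stakes at least $\tau/7$ satisfies $c(x)\le\tau r$ for all $x\in A$. The next lemma relates costs to entropy.

**Lemma 2.** *Let $0<\tau<1$.*

*(a) There is $b=b(\tau)>0$ such that every probability law $\lambda$ on $\mathbb M$ admits a scheme with stakes at least $\tau/7$ and*
$$
c(x)\le\tau r+\frac{\log(1/\lambda(x))-rg(\tau)}b\qquad\text{whenever }\lambda(x)>0. \tag{10}
$$

*(b) Every set of at most $e^{rg(\tau)}$ points is $\tau$-guessable. So is every Hamming ball of radius $\kappa(\tau)r$.*

**Proof.** Define $u>0$ by $\cosh u=1/\tau$, and put $z:=e^{-2u}$. Then $q:=\kappa(\tau)=z/(1+z)$ and
$$
(1-q)e^{-u}+qe^u=\tau,\qquad e^{-u}\ge\tau/2. \tag{11}
$$
Set $b:=u/\sinh u$ and $a:=be^{-u}+\log(1-q)$. Then $\exp(a-be^{-u})=1-q$ and $\exp(a-be^u)=q$. By (11), this gives $g(\tau)=h(q)=b\tau-a$.

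The derivative of $v\mapsto\exp(a-be^{-v})+\exp(a-be^v)$ has the sign of $b\sinh v-v$. It is negative on $(0,u)$ and positive on $(u,\infty)$, and the function equals one at $u$. Consequently,
$$
e^{a-b\gamma}+e^{a-b/\gamma}\ge1,\qquad0<\gamma\le1. \tag{12}
$$
Next, $(1-z)/\log(1/z)\le(1+z)/2$ and $(1+z)\log(1+z)\le2z\log2$ for $0<z<1$. Therefore
$$
\frac ab=e^{-u}\Big(1-\frac{\log(1+z)}z\cdot\frac{1-z}{\log(1/z)}\Big)\ge\frac\tau2(1-\log2)>\frac\tau7 .
$$

For a history of positive $\lambda$-probability, let $(\lambda_j)$ be the conditional law of the next coordinate. Guess a most probable value $j_*$, and take
$$
\gamma:=\min\{1,\ (a-\log\lambda_{j_*})/b\}\ge\tau/7.
$$
Then $\lambda_{j_*}\le e^{a-b\gamma}$. If $\gamma<1$, equality holds, and (12) yields $\lambda_j\le1-\lambda_{j_*}\le e^{a-b/\gamma}$ for $j\ne j_*$. If $\gamma=1$, the same bound on $\lambda_j$ follows from $\lambda_j\le\lambda_{j_*}$. For histories of probability zero, use any guess and stake one. Multiplying the conditional probabilities gives $\lambda(x)\le e^{ar-bc(x)}$, which is (10).

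For a nonempty set in the first assertion of (b), apply (a) to the uniform law on that set. The empty set is trivially guessable. For a ball, always guess the coordinate of its center with stake $e^{-u}$, and use (11). □

**Theorem 1.** *(a) Let $\tau,\delta\in(0,1)$ satisfy*
$$
\tau r\le(1-\delta)(t+1). \tag{13}
$$
*Then, for every $\tau$-guessable set $A$ and every $\nu:\mathbb M\to\mathbb R$,*
$$
\sum_{x\in A}|\nu(x)|\le e^{-\delta^{3/2}\tau^2r/10}\|\nu\|+3^{t+1}R_t(\nu). \tag{14}
$$

*(b) If $\|\nu\|=1$ and $R_t(\nu)=0$, then the probability law $|\nu|$ satisfies*
$$
H(|\nu|)\ge r\,g\Big(\frac{t+1}r\Big). \tag{15}
$$

**Proof.** (a) Apply Lemma 1 to a scheme that shows $A$ to be guessable, with $s:=(\tau/7)\sqrt{\delta/2}$. Then $(sc_i(x))^2\le\delta/2$. For $0\le y<1$ one has
$$
\exp\Big(-\frac{2y}{1-y^2}\Big)\le\frac{1-y}{1+y}\le e^{-2y}.
$$
By (13), for $x\in A$ the product in (9) is therefore at least
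$$
\exp\Big(-\frac{2s\tau r}{1-\delta/2}\Big)\ge\exp\big(-2s(t+1)(1-\delta/2)\big).
$$
It follows that
$$
\sum_{x\in A}|\nu(x)|\le e^{-s\delta(t+1)}\|\nu\|+(2e^{2s})^{t+1}R_t(\nu).
$$
Now (14) follows from $t+1\ge\tau r$, $7\sqrt2<10$ and $2e^{2s}<3$.

(b) For any scheme, both sides of (9) equal one at $s=0$. Comparing their right derivatives gives $\sum_x|\nu(x)|c(x)\ge t+1$. Take $0<\tau<(t+1)/r$ and the scheme of Lemma 2(a) for $\lambda=|\nu|$. Averaging (10) gives $H(|\nu|)\ge rg(\tau)$. Let $\tau$ increase to $(t+1)/r$. □

The next lemma, together with (8), shows that (15) is asymptotically sharp whenever $t/\sqrt r\to\infty$.

**Lemma 3.** *Let $1\le t<n$ and $t':=\min\{n,\ t+2\sqrt n+4\}$. There are exchangeable probability laws $\sigma_-,\sigma_+$ on $\{0,1\}^n$ that have disjoint supports and the same marginals on every set of at most $t$ coordinates. Under both laws, each coordinate equals one with probability*
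$$
q_n\le\min\{1/2,\ \kappa(t'/n)+3/n\}. \tag{16}
$$

The proof is given in Appendix A.

## 4. Forward Selection with Look-Ahead

We first turn Theorem 1 into a bound for the error functional. The set $S$ in the next lemma need not be relevant.

**Lemma 4.** *Let $0\le t<r\le p$, and let $\tau,\delta\in(0,1)$ satisfy (13). Let $Z$ be a function of $X$ such that $Q(Z)-Q(Z,X_V)\le\eta$ for all $V\subset T$ with $\sharp V\le t$. Then, for every $S\subset T$ with $\sharp S=r$ and every $\tau$-guessable set $A$ of values of $X_S$,*
$$
\mathcal E(Z)\le\mathcal E(X_S)+\Psi\big(\mathsf P(X_S\notin A)\big)+2\Delta\ell\,e^{-\delta^{3/2}\tau^2r/10}+\frac{\Delta\,6^r}{\pi_*}\sqrt{\ell\eta}. \tag{17}
$$

**Proof.** For a value $z$ of positive probability, let $\mu_z$ be the law of $X_S$ given $Z=z$. Put
$$
w_y(z,x):=\mathsf P(Z=z,X_S=x\mid Y=y),\qquad\nu^{z,y}(x):=w_y(z,x)-\mu_z(x)w_y(z).
$$
By (3) and the homogeneity of $B$,
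$$
\mathcal E(Z)=\sum_zB\big(\mu_z(A^c)w(z)\big)+\sum_z\sum_{x\in A}B\big(\mu_z(x)w(z)\big). \tag{18}
$$
The vector $\overline w:=\sum_z\mu_z(A^c)w(z)$ belongs to $[0,1]^{\mathbb Y}$, and $\sum_y\pi_y\overline w_y=\mathsf P(X_S\notin A)$. By superadditivity, the first sum in (18) is at most $B(\overline w)\le\Psi(\mathsf P(X_S\notin A))$.

Since $B$ is nonnegative and Lipschitz, the second sum is at most
$$
\mathcal E(Z,X_S)+\Delta\sum_{z,y}\sum_{x\in A}|\nu^{z,y}(x)|.
$$
Here $\mathcal E(Z,X_S)\le\mathcal E(X_S)$ and $\sum_{z,y}\|\nu^{z,y}\|\le2\ell$. For $V\subset S$ with $\sharp V\le t$, formula (7) and the Cauchy–Schwarz inequality give
$$
\sum_{z,y}\|\nu^{z,y}_V\|=\sum_y\frac1{\pi_y}\,\mathsf E\big|\mathsf P(Y=y\mid Z,X_V)-\mathsf P(Y=y\mid Z)\big|\le\frac{\sqrt{\ell\eta}}{\pi_*}.
$$
Apply (14) to each $\nu^{z,y}$. There are at most $2^r$ sets $V$, and $3^{t+1}\le3^r$, so (17) follows. □

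Fix the law of $Y$. Let $G_1(r,t,L)$ be the supremum of
$$
\mathcal E(X_U)-\mathcal E(X_S)
$$
over all numbers of factors, finite alphabets and joint laws of $(X,Y)$, all $t$-saturated sets $U$, and all relevant sets $S$ with $\sharp S=r$ and $H(X_S)\le L$. Define $G_2(r,t,L)$ in the same way, with the entropy condition replaced by
$$
\sum_{i\in S}\Big(1-\max_j\mathsf P(X_i=j)\Big)\le L. \tag{19}
$$
In genetic terms, (19) bounds the mean number of minor genotypes at the relevant loci.

**Theorem 2.** *Let the law of $Y$ be fixed. Suppose that $t=t(r)\le r-\ell$ and $t/\sqrt r\to\infty$ as $r\to\infty$. Then, uniformly in $L\ge0$,*
$$
G_1(r,t,L)=\Psi\Big(\frac L{r\,g(t/r)}\Big)+o(1),\qquad G_2(r,t,L)=\Psi\Big(\frac L{r\,\kappa(t/r)}\Big)+o(1). \tag{20}
$$
*The lower bounds hold already for binary factors. If $\mathbb Y=\{-1,1\}$, they hold with $U=\varnothing$.*

**Proof.** *Step 1: upper bounds.* For large $r$, put $\delta:=(t^2/r)^{-1/3}$ and $\tau:=(1-\delta)t/r$. Then (13) holds, $\delta\to0$ and $\delta^{3/2}\tau^2r\to\infty$. For a $t$-saturated set $U$, Lemma 4 applies with $Z=X_U$ and $\eta=0$.

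For $G_1$, take $A:=\{x:\mathsf P(X_S=x)\ge e^{-rg(\tau)}\}$. This set has at most $e^{rg(\tau)}$ points, and Markov's inequality gives $\mathsf P(X_S\notin A)\le L/(rg(\tau))$. For $G_2$, let $A$ be the Hamming ball of radius $r\kappa(\tau)$ around a vector of most probable values of the factors. Then $\mathsf P(X_S\notin A)\le L/(r\kappa(\tau))$.

Both sets are $\tau$-guessable by Lemma 2. The upper bounds now follow from (17), (8), (5) and the boundedness of $\Psi$.

*Step 2: reduction to pairs of response values.* Let $\theta\in[0,1]$, and let $w$ attain the maximum in (4). Put $m:=\sum_yw_y$. Let $F:(0,m)\to\mathbb Y$ be a nondecreasing function that takes each value $y$ on an interval of length $w_y$.

The intervals $[F(v),F(m-v)]$, $0<v<m/2$, are nested. Hence there are $J\le\ell-1$ distinct nondegenerate intervals among them, say $[y_j,y_j']$, $j=1,\dots,J$. Let $a_j$ be the length of the set of $v$ that give the $j$th interval. Then
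$$
\sum_{j:\ y\in\{y_j,y_j'\}}a_j\le w_y,\qquad
\sum_ja_j(y_j'-y_j)=\int_0^m|F(v)-F(m/2)|\,dv\ge B(w)=\Psi(\theta). \tag{21}
$$
If $m=0$, take $J=0$.

*Step 3: the model.* Introduce a variable $I\in\{0,\dots,J\}$. For $j\ge1$, let $\mathsf P(I=j\mid Y=y)$ equal $a_j$ if $y\in\{y_j,y_j'\}$, and zero otherwise. Assign the remaining probability to $I=0$. By (21) this is possible, and $\mathsf P(I\ne0)\le\theta$.

Let $U:=\{1,\dots,\ell-1\}$ and $X_j:=\mathbb I\{I=j\}$ for $j\in U$. Put $n:=r-\ell+1>t$, and take $\sigma_\pm$ from Lemma 3. Given $(Y,I)$, let the block of the next $n$ factors

- be the zero vector if $I=0$;
- have law $\sigma_-$ if $I=j\ge1$ and $Y=y_j$;
- have law $\sigma_+$ if $I=j\ge1$ and $Y=y_j'$.

Any further factors are taken independent of all these variables. Then $S:=\{1,\dots,r\}$ is relevant.

Given $I$, the law of any $t$ factors does not depend on $Y$. Since $X_U$ and $I$ determine each other, $U$ is $t$-saturated. The event $\{I=0\}$ is a single cell for both $X_U$ and $X_S$, and it contributes equally to the two errors. An event $\{I=j\}$ with $j\ge1$ contributes $a_j(y_j'-y_j)$ to $\mathcal E(X_U)$. It contributes nothing to $\mathcal E(X_S)$, because $\sigma_-$ and $\sigma_+$ have disjoint supports. By (21),
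$$
\mathcal E(X_U)-\mathcal E(X_S)\ge\Psi(\theta). \tag{22}
$$
If $\mathbb Y=\{-1,1\}$, choose $w=(\theta,\theta)$. Then $I$ is independent of $Y$. Thus $\varnothing$ is also $t$-saturated, and it has the same error as $U$.

*Step 4: the constraints.* In this model $H(X_S)\le\log\ell+\theta nh(q_n)$, and the left-hand side of (19) is at most $1+\theta nq_n$. We have $t'/n\sim t/r$ and $r\kappa(t/r)\ge t^2/(4r)\to\infty$. Hence also $rg(t/r)\to\infty$. By (16), (8) and the inequality for $h$ stated after (8), there are numbers $C_r\ge1$ with $C_r\to1$ such that
$$
nq_n\le C_r\,r\kappa(t/r),\qquad nh(q_n)\le C_r\,rg(t/r).
$$
For $L\ge\log\ell$, take
$$
\theta:=\min\Big\{1,\ \frac{L-\log\ell}{C_r\,rg(t/r)}\Big\}.
$$
Then $H(X_S)\le L$. Relations (22) and (5) and the Lipschitz property of $\Psi$ give the lower bound for $G_1$, uniformly in $L$. For $L<\log\ell$, the asserted main term is $o(1)$, and constant factors show that $G_1\ge0$. The argument for $G_2$ is the same, with $1$ and $\kappa$ in place of $\log\ell$ and $g$. □

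The set $U$ of Step 3 can be reached by forward selection when $t\ge\ell-1$. Indeed, $Q(X_V)\ge Q(X_{U\cup V})=Q(X_U)$ for $\sharp V\le t$, so $U$ is a best first block.

An entropy bound allows a fixed fraction of the population to be spread over very many configurations. When this is excluded, as in the Shannon–McMillan theorem, the transition is abrupt.

**Corollary 1.** *Fix the law of $Y$ and $q\in(0,1/2)$, and put $\tau_0:=2\sqrt{q(1-q)}$. Consider sequences of models with relevant sets $S$ of size $r\to\infty$ such that $X_S$ belongs, with probability tending to one, to a set of at most $e^{rh(q)}$ points. Let $t/r\to\tau_1\in(0,1)$.*

*(a) If $\tau_1>\tau_0$, then in every such sequence $\mathcal E(X_U)-\mathcal E(X_S)\to0$ uniformly over $t$-saturated sets $U$.*

*(b) If $\tau_1<\tau_0$, there is such a sequence in which, for all large $r$, $\mathcal E(X_S)=0$ while some $t$-saturated set predicts no better than a constant.*

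**Proof.** Note that $g(\tau_0)=h(q)$. Part (a) follows from Lemmas 2 and 4 with $\tau=\tau_0$, $\eta=0$ and a small fixed $\delta$.

For (b), use the model of Step 3 with $\theta=1$. By (22), $\mathcal E(X_U)=\Psi(1)$ and $\mathcal E(X_S)=0$. It remains to check that $X_S$ concentrates.

Let $\xi$ be the fraction of ones in a point of $\{0,1\}^n$. For each $\tau\in(0,\tau_1)$, apply (14) to $\sigma_+-\sigma_-$ and the ball $\{\xi\le\kappa(\tau)\}$. The probability of this ball tends to zero under both laws. The mean of $\xi$ is $q_n\le\kappa(\tau_1)+o(1)$, so $\xi\to\kappa(\tau_1)$ in probability under both laws.

Choose $\tau_2\in(\tau_1,\tau_0)$. The ball $\{\xi\le\kappa(\tau_2)\}$ contains the zero vector and has at most $e^{ng(\tau_2)}$ points. Thus $X_S$ concentrates on at most $\ell e^{ng(\tau_2)}\le e^{rh(q)}$ points for large $r$. □

For example, let the relevant factors form a stationary symmetric binary Markov chain that changes its state with probability $0.05$. Each of them is uniformly distributed. Nevertheless, depth $0.44r$ is asymptotically sufficient for every interaction and every law of the remaining factors.

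We now pass to i.i.d. observations of $(X,Y)$. To keep the contingency tables small, the procedure merges the selected factors into one discrete variable after each step, in the spirit of MDR. Assume that $\sharp M_k\le d$ for all $k$. Given $\varepsilon,\alpha\in(0,1)$, put
$$
\eta:=\frac1{8\ell}\Big(\frac{\varepsilon\pi_*}{\Delta\,6^r}\Big)^2,\qquad K:=\lfloor2/\eta\rfloor+1,\qquad n_0:=\big\lceil2\sqrt{\ell/\eta}\,\big\rceil .
$$
Split the observations into $K$ batches, each of size
$$
N_0\ge\frac{512}{\eta^2}\Big(\ell(n_0+1)^\ell d^{\,t}+t\log p+\log\frac K\alpha\Big). \tag{23}
$$
Let $\widehat{\mathsf P}_k$ be the empirical law of the $k$th batch, and let $\widehat Q_k$ be the functional (6) computed from it. Start with a constant $Z_0$. Step $k=1,\dots,K$ is as follows.

1. Find a set $V_k\subset T$ of size $t$ that minimizes $\widehat Q_k(Z_{k-1},X_{V_k})$.
2. If $\widehat Q_k(Z_{k-1})-\widehat Q_k(Z_{k-1},X_{V_k})\le\eta$, stop. Return a predictor $\widehat f$ based on $Z_{k-1}$ that minimizes (1) under $\widehat{\mathsf P}_k$, with the penalty also computed from $\widehat{\mathsf P}_k$.
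3. Otherwise accept $V_k$. Let $Z_k$ be the vector of conditional probabilities $\widehat{\mathsf P}_k(Y=y\mid Z_{k-1},X_{V_k})$, $y\in\mathbb Y$, rounded down to multiples of $1/n_0$. On empty cells put $Z_k=0$.

Return a constant if the procedure has not stopped after $K$ steps or if the empirical penalty is undefined. Let $\widehat U$ be the union of the accepted blocks. Then $\widehat f$ depends only on $X_{\widehat U}$, $\sharp\widehat U\le tK$, and at most $K\binom pt$ tables are examined. The quantity $\mathsf{Err}(\widehat f)$ refers to a new independent observation.

**Theorem 3.** *Let $1\le t<r\le p$. For every joint law of $(X,Y)$ with $\sharp M_k\le d$ and $\pi_y\ge\pi_*$, the following holds with probability at least $1-\alpha$. For all $\tau,\delta\in(0,1)$ satisfying (13), all $S\subset T$ with $\sharp S=r$, and all $\tau$-guessable sets $A$ of values of $X_S$,*
$$
\mathsf{Err}(\widehat f)\le\mathcal E(X_S)+\Psi\big(\mathsf P(X_S\notin A)\big)+2\Delta\ell\,e^{-\delta^{3/2}\tau^2r/10}+\varepsilon. \tag{24}
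$$
*If $\varnothing$ is $t$-saturated, then on the same event $\widehat f$ is constant.*

**Proof.** Let $P$ be a law on $m$ points, and let $\widehat P$ be its empirical version from $N_0$ observations. Hoeffding's inequality, applied to all subsets, gives
$$
\mathsf P(\|\widehat P-P\|>u)\le2^me^{-N_0u^2/2}. \tag{25}
$$
Given the earlier batches, $Z_{k-1}$ is a fixed function of $X$ with at most $(n_0+1)^\ell$ values. By (23), (25) and the union bound, the following event has probability at least $1-\alpha$: at every performed step $k$ and for every $V$ of size $t$, the empirical and true laws of $(Z_{k-1},X_V,Y)$ differ by at most $\eta/16$ in norm. We work on this event.

The same bound holds after cells are merged in any way, even if the merging depends on the data. On $\mathbb R_+^{\mathbb Y}\setminus\{0\}$, the partial derivatives of $a\mapsto\sum_ya_y^2/\sum_ya_y$ lie in $[-1,2]$. Hence $|\widehat Q_k-Q|\le\eta/8$ for every function of $(Z_{k-1},X_V)$.

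Suppose that $V_k$ is accepted. Using $Z_k$ itself as a predictor of $e_Y$, we obtain
$$
\widehat Q_k(Z_k)\le\widehat Q_k(Z_{k-1},X_{V_k})+\ell/n_0^2<\widehat Q_k(Z_{k-1})-3\eta/4.
$$
Therefore $Q(Z_k)<Q(Z_{k-1})-\eta/2$. Since $0\le Q\le1$, the procedure stops at some step $k\le K$.

Put $Z:=Z_{k-1}$. The stopping rule gives $Q(Z)-Q(Z,X_V)\le2\eta$ for all $V$ of size $t$. By (7), this also holds for smaller sets. Apply Lemma 4 with $2\eta$ in place of $\eta$. The last term of (17) then equals $\varepsilon/2$.

Since $\eta/16<\pi_*$, every value of $Y$ occurs in the $k$th batch, and
$$
\sum_y\big\|\widehat{\mathsf P}_k(Z=\cdot\mid Y=y)-\mathsf P(Z=\cdot\mid Y=y)\big\|\le\frac2{\pi_*}\cdot\frac\eta{16}. \tag{26}
$$
Thus the empirical and true errors of each predictor based on $Z$ differ by at most $\Delta\eta/(8\pi_*)$. It follows that
$$
\mathsf{Err}(\widehat f)\le\mathcal E(Z)+\frac{\Delta\eta}{4\pi_*}\le\mathcal E(Z)+\frac\varepsilon2,
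$$
which proves (24).

If $\varnothing$ is $t$-saturated, every empirical decrease at the first step is at most $\eta/4$. The procedure then stops at once. □

There is a constant $C$, depending only on $\varepsilon,d,\ell,\Delta,\pi_*$, such that $C^r\log(p/\alpha)$ observations suffice and $tK\le C^r$. With the sets $A$ chosen in Step 1 of the proof of Theorem 2, inequality (24) gives the losses (20) up to $\varepsilon$. For a response with values $\pm1$, the last assertions of Theorems 2 and 3 show that the procedure can also incur these losses.

Under a margin condition, the relevant set itself is recovered.

**Corollary 2.** *In the setting of Theorem 3, let $S$ be a relevant set of size $r$ such that $\mathcal E(X_{T\setminus\{i\}})\ge\mathcal E(X_S)+\varepsilon_0$ for all $i\in S$. Suppose that, for some admissible $\tau,\delta,A$, the last three terms of (24) sum to less than $\varepsilon_0$. Take one more batch of size at least*
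$$
72\Big(\frac\Delta{\varepsilon_0\pi_*}\Big)^2\Big(\ell d^{\,r}+r\log(tK)+\log\frac1\alpha\Big),
$$
*and minimize the empirical value of $\mathcal E(X_U)$ over the subsets $U\subset\widehat U$ of size $r$. With probability at least $1-2\alpha$, the result is $S$.*

**Proof.** On the event of Theorem 3 we have $\mathcal E(X_{\widehat U})\le\mathsf{Err}(\widehat f)<\mathcal E(X_S)+\varepsilon_0$. The margin condition forces $S\subset\widehat U$. Every other set $U$ of size $r$ omits an element of $S$, so $\mathcal E(X_U)\ge\mathcal E(X_S)+\varepsilon_0$.

There are at most $(tK)^r$ candidates. Apply (25) to each of them with $u=\varepsilon_0\pi_*/(6\Delta)$, and argue as in (26). With conditional probability at least $1-\alpha$, all the empirical errors are within $\varepsilon_0/3$ of the true ones. Then $S$ is the unique minimizer. □

The bound $(tK)^r$ on the size of this final search does not depend on $p$.

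## 5. Concluding Remarks

Theorem 2 gives an asymptotically exact worst-case comparison of forward and exhaustive selection in the general discrete model of [3]. The forward procedure differs from that of [3] in three ways: it adds blocks, it is guided by the quadratic functional, and it may select more than $r$ factors. No regularity condition is needed for the error bounds, and Theorem 3 does not assume that a small relevant set exists. Its constants are exponential in $r$, and we have not tried to make them practical.

The lower bounds describe where forward selection can stop. They do not exclude faster algorithms of another kind. For dependent factors, such algorithms can beat the degree of polynomial approximation [27]. The best exponent of $p$ over all algorithms, under the assumptions of Corollary 1, is not determined here.

The threshold is a worst-case value over all laws with a given concentration rate, and a particular law, such as the Markov chain above, may admit a smaller depth. The range $t=O(\sqrt r)$ is also outside Theorem 2, although (14), (15) and (24) remain valid there.

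## Appendix A. Proof of Lemma 3

**Proof.** Let $\langle\cdot\rangle$ denote the uniform average over $\{0,1\}^n$, and put $\chi_J(x):=(-1)^{\sum_{i\in J}x_i}$. Let $f$ be a real symmetric polynomial of degree at most $m:=\lfloor(n-t-1)/2\rfloor$ with $\langle f^2\rangle=1$. Define
$$
\sigma_\pm(x):=2^{-n}f(x)^2\big(1\pm\chi_{\{1,\dots,n\}}(x)\big).
$$
The product of $f^2$ and any function of $t$ coordinates has degree less than $n$, so it is orthogonal to $\chi_{\{1,\dots,n\}}$. Hence $\sigma_\pm$ are exchangeable probability laws with disjoint supports, and their marginals of order at most $t$ are those of $2^{-n}f^2$. In particular,
$$
n(1-2q_n)=\Big\langle f^2\sum_i\chi_{\{i\}}\Big\rangle .
$$
If $t'=n$, take $f=1$. Then $q_n=1/2=\kappa(1)$.

Otherwise put $m_1:=\lceil\sqrt n\,\rceil$ and $m_0:=m-m_1$, so that $m_0\ge(n-t')/2>0$. The functions $P_j:=\binom nj^{-1/2}\sum_{\sharp J=j}\chi_J$ are orthonormal and satisfy
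$$
P_j\sum_i\chi_{\{i\}}=\sqrt{j(n-j+1)}\,P_{j-1}+\sqrt{(j+1)(n-j)}\,P_{j+1}.
$$
Take
$$
f:=\sum_{k=1}^{m_1}a_kP_{m_0+k},\qquad a_k:=\sqrt{\frac2{m_1+1}}\,\sin\frac{\pi k}{m_1+1}>0.
$$
Then $\sum_ka_k^2=1$ and $\sum_{k<m_1}a_ka_{k+1}=\cos(\pi/(m_1+1))$. Each index $j=m_0+k$ lies in $[(n-t')/2,\ n/2]$, so $2\sqrt{(j+1)(n-j)}\ge\sqrt{n^2-t'^2}$. Consequently,
$$
1-2q_n\ge\sqrt{1-(t'/n)^2}\,\cos\frac\pi{m_1+1}\ge\max\Big\{0,\ \sqrt{1-(t'/n)^2}-\frac{\pi^2}{2n}\Big\}.
$$
Since $\pi^2/4<3$, this proves (16). □
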